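# The Optimal Cost–Accuracy Trade-off for Risk-Averse Policy Evaluation in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-averse planners for partially observable Markov decision processes (POMDPs) often score a policy by the Conditional Value-at-Risk (CVaR) of its summed belief costs. They estimate this score by running a particle filter inside every simulated trajectory. Recent work speeds up these filters with a simplified observation model, but its guarantees deteriorate with the horizon and become trivial at small risk levels.

This paper determines how much accuracy a given amount of simulation can buy. Fix a noisy sensor satisfying mild regularity conditions, a bounded cost, a horizon $T$ and a risk level $\alpha$. With $e^{\rho T}$ calls to the transition model, the minimax error over all dynamics is of order
$$T_\rho\,\omega\!\left(\frac{\ln(1/\alpha)}{T_\rho}\right),\qquad T_\rho=\Big(1-\frac{\rho}{C}\Big)T,\qquad 0<\rho<C .$$
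Here $C$ is the Shannon capacity of the sensor, and $\omega$ is the modulus of continuity of the expected cost in the squared Hellinger distance between observation laws. For $\rho>C$ the error is exponentially small.

Consequently, at every rate below capacity, an estimator that uses one particle and never evaluates a likelihood is optimal up to a constant factor. For open-loop plans, the same analysis gives a simplification bound in which the model discrepancy is neither summed over the horizon nor compared with $\alpha$.

## 1 Introduction

An autonomous agent that cannot observe its state must judge rare, costly outcomes through its beliefs. A standard formalization averages each stage cost under the current belief, sums over the horizon, and takes the CVaR of the sum. This objective is expensive to evaluate even for a fixed policy. Each sample of the return requires a sequence of Bayesian updates, and each update evaluates the observation likelihood at many particles.

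Pariente and Indelman (2026a) reduce this expense by substituting a cheaper observation model. They add up the one-step discrepancies between the two models and convert the total into bounds on the CVaR. Once the total reaches $\alpha$, their upper bound is simply the largest possible return. They identify this accumulation as a limitation for long horizons.

A more basic question lies behind their approach: what is the best accuracy that *any* evaluation method can guarantee with a given simulation budget? We answer it for a fixed sensor and cost, treating the dynamics as a black box, as online planners do. Two quantities govern the answer. A modulus $\omega$ measures how much cost can hide behind nearly identical observations, and it sets the error of not filtering. The capacity $C$ sets the price of filtering: each factor $e^{C}$ in the budget removes one step from the horizon over which that error is incurred.

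The contributions are the following.

- **A filter-free bound.** For every POMDP and policy, the CVaR of the belief costs and the CVaR of the realized costs differ by at most $5T\omega(L/T)+2\sqrt{TL}$, where $L=\ln(1/\alpha)$ (Theorem 5.1). Per step, this bound improves as the horizon grows.
- **Simplification without accumulation.** For open-loop plans, the per-step error from changing the observation model is controlled by the one-step discrepancy (Corollary 5.2).
- **An estimator.** It filters for as many steps as the budget allows and uses realized costs afterwards (Section 6).
- **A matching lower bound.** No algorithm improves on this estimator by more than a constant factor, even with unlimited computation and free use of the exact observation model (Theorem 7.1).

Section 2 discusses earlier work, and Sections 3 and 4 set up the problem. Sections 5–7 state the results. Section 8 describes their limitations, Section 9 computes the rates for several sensors, and Section 10 concludes. The proofs are in the appendices.

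## 2 Related Work

Observation-model simplification with guarantees was developed by Lev-Yehudi et al. (2024) for expected cost and by Pariente and Indelman (2026a) for the objective studied here. Demirci et al. (2025) bound the effect of model perturbations on optimal expected costs under regularity conditions on the dynamics. Even-Dar et al. (2007) and Golowich et al. (2022) show that an informative sensor stabilizes the filter without mixing. Our bound concerns the summed cost, and does not require the filter to be stable.

Lim et al. (2023) justify particle beliefs under a bound on the importance weights, which can grow exponentially with the horizon. Pariente and Indelman (2026b) extend this analysis to a CVaR applied within each belief. For that different objective they also give a one-sided bound from realized trajectories. Bengtsson et al. (2008) and Du et al. (2021) prove lower bounds for particular particle methods. Our lower bound covers all algorithms, and concerns the estimation of a single number. Risk criteria for realized costs in POMDPs are treated by Bäuerle and Rieder (2017), and nested simulation of risk by Gordy and Juneja (2010).

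Several ingredients come from elsewhere. The Hellinger modulus is due to Donoho and Liu (1991), and it characterizes the estimation of linear functionals from independent samples; see also Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). The particle analysis uses the truncation argument of Chatterjee and Diaconis (2018). The lower bound uses random coding (Shannon, 1957), an argument akin to channel resolvability (Han and Verdú, 1993), and moment matching with a few heavy atoms (Valiant, 2011; Wu and Yang, 2016). To our knowledge, the comparison of the two CVaRs through the modulus, the reduction to risk evaluation, and the resulting trade-off are new.

## 3 Preliminaries

### 3.1 Partially Observable Markov Decision Process

All spaces are standard Borel, and the action set $A$ is finite. A *sensor* is a family of densities $p(z\mid y)$ on an observation space $Z$, indexed by a feature $y\in Y$. The *cost* is a function $c:Y\times A\to[0,1]$.

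A POMDP $M$ *over* $(p,c)$ consists of a state space $X$, a feature map $y:X\to Y$, an initial belief $b_0$ and a transition kernel $P$. Taking $Y=X$ gives the usual definition. The process starts from $x_0\sim b_0$, and for $t=1,\dots,T$,
$$x_t\sim P(\cdot\mid x_{t-1},a_{t-1}),\qquad y_t=y(x_t),\qquad z_t\sim p(\cdot\mid y_t).$$
A policy chooses $a_t=\pi_t(H_t)$ for $t\ge0$. Here $H_t=z_{0:t}$, and $z_0$ is an independent seed that allows randomization. An *open-loop plan* is a fixed action sequence. The belief $b_t$ is the law of $x_t$ given $H_t$, and
$$c(b_t,a_t)=\mathbb E[c(y_t,a_t)\mid H_t].$$

### 3.2 Conditional Value-at-Risk

For $R\in[0,T]$ and $\alpha\in(0,1)$ (Rockafellar and Uryasev, 2000; Föllmer and Schied, 2016),
$$\mathrm{CVaR}_\alpha(R)=\min_{\tau}\Big\{\tau+\tfrac1\alpha\mathbb E(R-\tau)^+\Big\}=\max\Big\{\mathbb E[\xi R]:0\le\xi\le\tfrac1\alpha,\ \mathbb E\xi=1\Big\}. \tag{1}$$
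The minimum is attained in $[0,T]$, and $\mathrm{CVaR}_\alpha$ is $1/\alpha$-Lipschitz in $L^1$. By (1) and the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the empirical CVaR of $N_b$ independent samples has, with probability at least $1-\delta$, error at most
$$\frac T\alpha\sqrt{\frac{\ln(2/\delta)}{2N_b}} . \tag{2}$$
Throughout, $L=\ln(1/\alpha)$.

### 3.3 Divergences and Capacity

The squared Hellinger distance $\mathsf h^2(f,g)=\int(\sqrt f-\sqrt g)^2$ is jointly convex. It satisfies
$$\mathsf h^2\le\|f-g\|_1\le2\mathsf h,\qquad \mathsf h^2\le \mathrm{KL}(f\|g).$$
For a law $\mu$ on $Y$, write $\mu p=\int p(\cdot\mid y)\,\mu(dy)$. The *capacity* $C$ is the supremum, in nats, of the mutual information between $y$ and $z$ over finitely supported laws of $y$.

**Theorem 3.1 (Kemperman, 1974).** If $C<\infty$, there is a density $q^*$ such that $\mathrm{KL}(p(\cdot\mid y)\,\|\,q^*)\le C$ for every $y$.

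## 4 Problem Formulation

For $0\le k\le T$, define the return
$$R^{(k)}=\sum_{t=1}^{k}c(b_t,a_t)+\sum_{t=k+1}^{T}c(y_t,a_t).$$
Thus $R^{(T)}$ sums belief costs and $R^{(0)}$ sums realized costs. The target is
$$Q_M^\pi(\alpha)=\mathrm{CVaR}_\alpha\big(R^{(T)}\big).$$
This is the action-value function of Pariente and Indelman (2026a), without the known initial cost.

An algorithm is given $p$, $c$, $X$, the feature map, $b_0$ and $\pi$, and may compute without limit. It accesses $P$ through *queries*. A query at $(x,a)$ returns a sample from $P(\cdot\mid x,a)$.

The *minimax error* $\mathcal E(T,\alpha,N)$ is the infimum of the numbers $e$ for which some algorithm, using at most $N$ adaptive queries, returns $\hat Q$ with
$$\mathbb P\big(|\hat Q-Q_M^\pi(\alpha)|\le e\big)\ge 2/3\quad\text{for every $M$ over $(p,c)$ and every $\pi$.}$$

For a decision rule $d:Z\to A$ and a law $\mu$ on $Y$, let
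$$c_d(\mu)=\iint c(y,d(z))\,p(z\mid y)\,dz\,\mu(dy).$$
The *modulus* of $(p,c)$ is
$$\omega(r)=\sup\big\{c_d(\mu)-c_d(\nu):\ d,\mu,\nu\text{ with }\mathsf h^2(\mu p,\nu p)\le r\big\}. \tag{3}$$
We also use two restricted versions, each at most $\omega$.

- $\omega^\circ$ allows only constant rules $d$.
- $\omega_M$ allows only pairs $\mu,\nu$ that are the feature laws after one transition of $M$, under a common action, from two arbitrary state distributions.

All three are nondecreasing and satisfy
$$\omega(s)\le(1+s/r)\,\omega(r)\qquad(s\ge0,\ r>0). \tag{4}$$
For $s>r$, this follows by replacing $\nu$ with $\mu+(r/s)(\nu-\mu)$ and using the convexity of $\mathsf h^2$.

**Assumption 4.1.**

1. *The sensor is noisy.* There are $y^+,y^-,a^*$ such that $\gamma_0=c(y^+,a^*)-c(y^-,a^*)>0$, and $p(\cdot\mid y^+)$ and $p(\cdot\mid y^-)$ are not mutually singular.
2. *The sensor is informative:* $C>0$.
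3. *The sensor is regular:* $\sup_y\int p(z\mid y)^2/q_0(z)\,dz<\infty$ for some density $q_0$.

Condition 3 implies $C<\infty$. It holds when $Y$ is finite, and when Gaussian or finite Gaussian-mixture noise is added to a bounded feature.

Condition 1 implies
$$\omega(r)\ge\omega^\circ(r)\ge\gamma_0\sqrt{r/2}\qquad(0\le r\le2). \tag{5}$$
Indeed, the two laws on $\{y^+,y^-\}$ that give $y^+$ mass $\frac12\pm s$ have $\mathsf h^2\le8s^2$ and cost difference $2s\gamma_0$.

## 5 Value Function Bounds

The results of this section do not need Assumption 4.1.

### 5.1 Bounds from Realized Costs

**Theorem 5.1.** Let $M$ and $\pi$ be arbitrary, let $\alpha\in(0,1)$ and $0\le k<T$, and put $n=T-k$. Then
$$\big|Q_M^\pi(\alpha)-\mathrm{CVaR}_\alpha(R^{(k)})\big|\le5n\,\omega_M(L/n)+2\sqrt{nL}.$$
For open-loop plans, the bound also holds with $\omega^\circ$ in place of $\omega_M$.

*Proof.* See Appendix A. ∎

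Conditioning on a tail of probability $\alpha$ costs at most $L$ nats over the whole horizon. It therefore changes the law of a typical observation by only $L/n$ nats. The modulus bounds how much cost can be concealed by so small a change.

The bound is uniform over policies. Hence a policy that minimizes the CVaR of either $R^{(0)}$ or $R^{(T)}$ minimizes the other up to twice the bound.

### 5.2 Bounds for Observation Model Simplification

Let $M_s$ have the dynamics of $M$ and a different sensor $q$. Each model uses its own Bayes update, and subscripts indicate which sensor defines a modulus. Put
$$\Delta=\sup_y\|p(\cdot\mid y)-q(\cdot\mid y)\|_1 .$$

**Corollary 5.2.** For every open-loop plan,
$$\frac{|Q_M^\pi(\alpha)-Q_{M_s}^\pi(\alpha)|}{T}\le5\omega_p^\circ\Big(\frac LT\Big)+5\omega_q^\circ\Big(\frac LT\Big)+4\sqrt{\frac LT}\le10\,\omega_q^\circ\Big(8\Delta+\frac{2L}T\Big)+4\sqrt{\frac LT}.$$

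*Proof.* See Appendix A. ∎

The last expression depends on the original sensor only through $\Delta$. If $\omega_q^\circ(0+)=0$, it is small whenever $\Delta$ and $L/T$ are small. In comparison, a discrepancy of $\Delta$ at each step makes the upper bound of Pariente and Indelman (2026a) trivial once $T\Delta\ge\alpha$.

## 6 Online Estimation

### 6.1 Action-Value Function Estimator

The estimator has a filtering depth $k$, a particle count $N_p$ and a rollout count $N_b$. Each rollout proceeds as follows.

1. Simulate one trajectory of states, observations and actions under $\pi$.
2. Simulate $N_p$ further state paths $x^j_{0:k}$, independently from $b_0$, using the same actions.
3. For $t\le k$, let $\hat c_t$ be the average of $c(y_t^j,a_t)$ with weights proportional to $\prod_{s\le t}p(z_s\mid y_s^j)$. Set $\hat c_t=0$ if all the weights vanish.
4. Record $\sum_{t\le k}\hat c_t+\sum_{t>k}c(y_t,a_t)$.

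The output $\hat Q_k$ is the empirical CVaR of the recorded values. It uses $N_b(T+kN_p)$ queries.

We call $\hat Q_0$ the *filter-free estimator*. Its only particle is the simulated state, and it evaluates no likelihood. For an open-loop plan it needs no observation model at all.

### 6.2 Performance Guarantees

**Theorem 6.1.** For every $M$ and $\pi$, with probability at least $1-\delta$,
$$|\hat Q_0-Q_M^\pi(\alpha)|\le5T\omega_M(L/T)+2\sqrt{TL}+\frac T\alpha\sqrt{\frac{\ln(2/\delta)}{2N_b}} .$$

*Proof.* Combine Theorem 5.1 with (2). ∎

These are confidence intervals for the exact objective, so they can be used for action elimination. The next result says how many particles suffice to filter $k$ steps.

**Theorem 6.2.** Under Assumption 4.1, for each $\varepsilon>0$ there are $\varepsilon'>0$ and $T_0$, depending only on $p$ and $\varepsilon$, with the following property. If $T\ge T_0$ and $N_p\ge e^{Ck+\varepsilon T}$, then for every $M$, every $\pi$ and all $t\le k$,
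$$\mathbb E|\hat c_t-c(b_t,a_t)|\le e^{-\varepsilon'T}.$$

*Proof.* See Appendix B. ∎

## 7 The Optimal Trade-off

**Theorem 7.1.** Under Assumption 4.1 there is a constant $\kappa\ge1$, depending only on $(p,c)$, with the following property. For every $\rho>0$ with $\rho\ne C$, there are $\varepsilon_0>0$ and $T_0$ such that, whenever $T\ge T_0$ and $e^{-\varepsilon_0T}\le\alpha\le1/2$:

1. **Below capacity.** If $\rho<C$ and $T_\rho=(1-\rho/C)T$, then
$$\kappa^{-1}\,T_\rho\,\omega(L/T_\rho)\ \le\ \mathcal E(T,\alpha,e^{\rho T})\ \le\ \kappa\,T_\rho\,\omega(L/T_\rho).$$
2. **Above capacity.** If $\rho>C$, then $\mathcal E(T,\alpha,e^{\rho T})\le e^{-\varepsilon_0T}$.

The upper bounds are attained by $\hat Q_k$. The lower bound holds even if a query returns the entire distribution $P(\cdot\mid x,a)$. If only open-loop plans are evaluated, the theorem holds with $\omega^\circ$ in place of $\omega$.

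*Proof.* See Appendix B for the upper bounds and Appendix C for the lower bound. ∎

The hard instances have three phases. First, the dynamics transmit a random message through the sensor at a rate near capacity. Next, a hidden event of probability $\alpha$ raises the cost while barely affecting the observations. Finally, the event becomes evident and makes up the $\alpha$-tail.

If the message determines the event, the Bayesian agent anticipates it and its belief costs rise in the second phase. If the message is independent of the event, a constant fraction of that rise is missed. An evaluator needs about as many queries as there are messages to tell these cases apart.

**Corollary 7.2.** Suppose Assumption 4.1 holds and $0<\rho<C$. For $T$ and $\alpha$ as in Theorem 7.1, the following hold with constants depending only on $(p,c)$.

1. The filter-free estimator with $N_b=\lceil T/\alpha^2\rceil$ has error $O(T\omega(L/T))$ with probability at least $2/3$. This is within a factor $O(1/(1-\rho/C))$ of $\mathcal E(T,\alpha,e^{\rho T})$.
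2. In the range of $T$ and $\alpha$ for $\rho=C/2$,
$$\sup_{M,\pi}\big|Q_M^\pi(\alpha)-\mathrm{CVaR}_\alpha(R^{(0)})\big|=\Theta\big(T\omega(L/T)\big).$$
3. For fixed $\alpha$, we have $\mathcal E(T,\alpha,e^{\rho T})=o(T)$ if and only if $\omega(0+)=0$.

*Proof.* See Appendix C.5. ∎

There are therefore only two possibilities for a given sensor and cost. Either a vanishing per-step error is attainable with polynomially many queries and no filter, or it requires $e^{(C+o(1))T}$ queries.

## 8 Limitations

Theorem 7.1 is a worst-case statement over the dynamics, and its hard instances have exponentially many states. Filtering can do much better on small or structured models. The theorem is asymptotic, its constant depends on the sensor and cost, and it does not cover $\rho=C$.

Theorem 5.1 is non-asymptotic, but it is informative only when $T$ is large compared with $\ln(1/\alpha)$. It does not help for very short horizons, or when a single stage dominates the return.

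The policy is treated as a given map from histories to actions. If it runs its own filter, that filter must still be executed. Closed-loop rollouts also need one sample from the original sensor at each step.

## 9 Examples

The following cases show the range of possible rates. In the first three, $\alpha$ is fixed, $0<\rho<C$, and Assumption 4.1 is in force. The calculations are in Appendix D.

**Observable sensors.** Suppose $\|\mu p-\nu p\|_1\ge\gamma_{\rm obs}\|\mu-\nu\|_1$ for all $\mu,\nu$. Then $\omega(r)\le\sqrt r/\gamma_{\rm obs}$, and the minimax error is $\Theta(\sqrt{T_\rho L})$. The condition concerns only the feature, so the state may have arbitrary hidden components.

**Ambiguous sensors.** Suppose two feature laws have the same observation law and different expected costs. Then $\omega(0)>0$, and the minimax error is $\Theta(T_\rho)$.

**A Gaussian sensor with a distance cost.** Let $Y=[-1,1]$, $c(y,a)=|y|$ and $z\sim\mathcal N(y,1)$. As $r\to0$, $\omega(r)$ is of order $\ln\ln(1/r)/\ln(1/r)$. The minimax error is
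$$\Theta\big(T_\rho\ln\ln T/\ln T\big).$$

**Navigation among obstacles.** Let $X=Y=\mathbb R^D$, and let
$$x_t=F(x_{t-1},a_{t-1})+\mathcal N(0,\sigma_m^2I),\qquad z_t=x_t+\mathcal N(0,\sigma_o^2I),$$
where $F$ is any measurable map. Let the cost be the indicator of a bounded set. For every $0<\beta<\sigma_m^2/(\sigma_m^2+\sigma_o^2)$, we have $\omega_M(r)=O(r^{\beta/2})$. For $L\le T$, omitting the filter therefore changes the value by $O(T^{1-\beta/2}L^{\beta/2})$, uniformly in $F$ and the policy.

## 10 Conclusions

For the CVaR of summed belief costs, the best worst-case accuracy at a given simulation budget is determined by the Hellinger modulus and the Shannon capacity of the sensor. Below capacity, realized costs already attain the optimal order of accuracy. Since the lower bound grants free use of the exact likelihood, a cheaper likelihood cannot by itself improve this order. Any further gain must come from structure in the dynamics.

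## Appendix A. Value Function Bound Proofs

Given a rule $d$, write
$$\bar c_\mu(z)=\frac{\int c(y,d(z))\,p(z\mid y)\,\mu(dy)}{(\mu p)(z)}\in[0,1]$$
for the posterior cost under the prior $\mu$, with $0/0=0$. Its mean under $\mu p$ is $c_d(\mu)$.

**Proof of Theorem 5.1.** By (1), it suffices to bound $|\mathbb E'[R^{(k)}-R^{(T)}]|$ for every trajectory law $\mathbb P'=\xi\mathbb P$ with $0\le\xi\le1/\alpha$. Any such law satisfies $\mathrm{KL}(\mathbb P'\|\mathbb P)\le L$.

Condition on $H_{t-1}$. This fixes $a_{t-1}$ and the rule $d=\pi_t(H_{t-1},\cdot)$. Define three laws:

- $\mu$ is the feature law after one transition of $M$ under $a_{t-1}$, started from $b_{t-1}$;
- $\nu$ is the feature law after the same transition, started from the $\mathbb P'$-conditional law of $x_{t-1}$;
- $J$ is the $\mathbb P'$-conditional law of $(y_t,z_t)$, with $z$-marginal $J^z$.

Put $D_t=\mathrm{KL}(J^z\|\mu p)$ and $D_t'=\mathrm{KL}(J\|\nu\otimes p)$. We claim that
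$$\sum_t\mathbb E'D_t\le L,\qquad\sum_t\mathbb E'D'_t\le L. \tag{6}$$
The first inequality is the chain rule for the law of $H_T$, together with data processing.

For the second, let $\mathcal G_{t}=\sigma(x_{0:t},H_t)$. The chain rule for the full trajectory and data processing give
$$\sum_t\mathbb E'\,\mathrm{KL}\Big(\mathbb P'\big((y_t,z_t)\in\cdot\mid\mathcal G_{t-1}\big)\,\Big\|\,\mathbb P\big((y_t,z_t)\in\cdot\mid\mathcal G_{t-1}\big)\Big)\le L .$$
Averaging the two arguments under $\mathbb P'(\cdot\mid H_{t-1})$ yields $J$ and $\nu\otimes p$. Joint convexity of KL completes the proof of (6).

We have $c(b_t,a_t)=\bar c_\mu(z_t)$. The means of a $[0,1]$-valued function under two laws differ by at most $\sqrt{\mathrm{KL}}$. Hence
$$\big|\mathbb E'[c(b_t,a_t)\mid H_{t-1}]-c_d(\mu)\big|\le\sqrt{D_t},\qquad\big|\mathbb E'[c(y_t,a_t)\mid H_{t-1}]-c_d(\nu)\big|\le\sqrt{D'_t}.$$
The triangle inequality through $J^z$ gives $\mathsf h^2(\mu p,\nu p)\le2D_t+2D_t'$. By (4) with $r=L/n$,
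$$|c_d(\mu)-c_d(\nu)|\le\omega_M(L/n)\Big(1+\frac{2n(D_t+D'_t)}{L}\Big).$$
Sum the three bounds over the $n$ steps $t>k$ and take $\mathbb E'$. By (6), the modulus terms total at most $5n\,\omega_M(L/n)$. By (6) and Cauchy–Schwarz, the square roots total at most $2\sqrt{nL}$. For an open-loop plan, every rule $d$ above is constant. ∎

**Proof of Corollary 5.2.** For an open-loop plan, the law of $R^{(0)}$ does not depend on the sensor. Applying Theorem 5.1 to both models gives the first inequality.

For every $\mu$, we have $\mathsf h^2(\mu p,\mu q)\le\Delta$. So $\mathsf h^2(\mu p,\nu p)\le r$ implies
$$\mathsf h^2(\mu q,\nu q)\le(\sqrt r+2\sqrt\Delta)^2\le2r+8\Delta .$$
For constant $d$, the functional $c_d$ does not depend on the sensor. Thus $\omega_p^\circ(r)\le\omega_q^\circ(2r+8\Delta)$. ∎

## Appendix B. Estimation Proofs

From now on, *negligible* means $e^{-\Omega(T)}$. The rate may depend on $p$, $c$, $\rho$ and constants fixed in terms of them, but not on $\alpha$, $M$ or $\pi$.

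The constant $\varepsilon_0$ of Theorem 7.1 is chosen last, small compared with the finitely many rates that occur. A negligible quantity multiplied by $\mathrm{poly}(T)/\alpha$ is then at most $e^{-\varepsilon_0T}$ for large $T$. All $o(1)$ terms are uniform in $\alpha\in[e^{-\varepsilon_0T},1/2]$.

**Proof of Theorem 6.2.** Let $\tilde q=e^{-\varepsilon/8}q^*+(1-e^{-\varepsilon/8})q_0$, and put $\iota(y,z)=\ln(p(z\mid y)/\tilde q(z))$. Under $z\sim p(\cdot\mid y)$, uniformly in $y$,
$$\mathbb E\iota\le C+\varepsilon/8,\qquad\mathbb Ee^{\iota}=O(1),\qquad\mathbb Ee^{-\iota}\le1 .$$
Thus $\iota-\mathbb E\iota$ is uniformly sub-exponential. Apply the Chernoff bound, conditioning at each step on the past and on $y_s$. Except with negligible probability,
$$\sum_{s\le t}\iota(y_s,z_s)\le Ck+\varepsilon T/4 .$$
Let $f_t$ be the density of $z_{1:t}$ given $z_0$. The ratio $\prod_{s\le t}\tilde q(z_s)/f_t(z_{1:t})$ has mean at most one. It is therefore at most $e^{\varepsilon T/4}$ except with negligible probability.

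Given $H_t$, the particle paths up to time $t$ are independent draws from the prior under the realized actions. The posterior of the path has density
$$W(x_{0:t})=\frac{\prod_{s\le t}p(z_s\mid y(x_s))}{f_t(z_{1:t})}$$
with respect to this prior. By the two preceding bounds, the weight $W^{\rm true}$ of the trajectory in step 1 exceeds $W_0=e^{Ck+\varepsilon T/2}$ with negligible probability.

Let $\varphi\in[0,1]$ be a function of the path and $H_t$. Split each weight according to whether it exceeds $W_0$. The truncated weights have conditional second moment at most $W_0$. The remainders have conditional mean $\mathbb P(W^{\rm true}>W_0\mid H_t)$. Hence
$$\mathbb E\Big|\frac1{N_p}\sum_jW^j\varphi^j-\mathbb E[\varphi\mid H_t]\Big|\le\sqrt{W_0/N_p}+2\,\mathbb P(W^{\rm true}>W_0),$$
which is negligible. Since $\hat c_t\in[0,1]$,
$$|\hat c_t-c(b_t,a_t)|\le\Big|\frac1{N_p}\sum_jW^jc(y^j_t,a_t)-c(b_t,a_t)\Big|+\Big|\frac1{N_p}\sum_jW^j-1\Big| .$$
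Apply the preceding estimate with $\varphi=c(y_t,a_t)$ and with $\varphi=1$. ∎

**Proof of the upper bounds in Theorem 7.1.** If $\rho<C$, take
$$\varepsilon=\tfrac14\min(\rho,C-\rho),\qquad k=\lfloor(\rho-3\varepsilon)T/C\rfloor .$$
If $\rho>C$, take $\varepsilon=(\rho-C)/3$ and $k=T$. In both cases let $N_b=\lceil e^{\varepsilon T}\rceil$ and $N_p=\lceil e^{Ck+\varepsilon T}\rceil$. For large $T$, this uses at most $e^{\rho T}$ queries.

By Theorem 6.2, the Lipschitz property of CVaR, and (2), with probability at least $2/3$,
$$|\hat Q_k-\mathrm{CVaR}_\alpha(R^{(k)})|\le e^{-\varepsilon_0T}.$$
This settles the case $\rho>C$.

For $\rho<C$, we have $T_\rho\le T-k\le2T_\rho$ for large $T$, and we may assume $L\le T_\rho$. By Theorem 5.1 and (5), the remaining error is at most
$$10T_\rho\,\omega(L/T_\rho)+2\sqrt{2T_\rho L}\le(10+4/\gamma_0)\,T_\rho\,\omega(L/T_\rho).$$
By (5) this quantity tends to infinity, so it absorbs the term $e^{-\varepsilon_0T}$. ∎

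## Appendix C. Lower Bound Proofs

### C.1 A Cost Difference That Is Hard to Detect

For $\mu,\nu,d$, put $f=\mu p$ and $g=\nu p$. For $\psi\in(0,1)$ define
$$\Gamma(\psi)=\int\frac{fg}{\psi f+(1-\psi)g}\,(\bar c_\mu-\bar c_\nu)\,dz .$$
Suppose $\theta\sim\mathrm{Ber}(\psi)$, and $y$ has law $\mu$ if $\theta=1$ and law $\nu$ otherwise. Bayes' rule gives
$$\mathbb E\Big[\theta\big(c(y,d(z))-\mathbb E[c(y,d(z))\mid z]\big)\Big]=\psi(1-\psi)\Gamma(\psi). \tag{7}$$
The left side is zero when $\psi\in\{0,1\}$.

**Lemma C.1.** There is $\kappa_1>0$, depending only on $(p,c)$, such that for every $r\in(0,1]$ some $\mu,\nu,d$ satisfy
$$\chi^2(f\|g)=\int\frac{(f-g)^2}{g}\le3r,\qquad\Gamma(\psi)\ge\kappa_1\omega(r)\quad\text{for all }\psi\in(0,1).$$
The same holds for $\omega^\circ$ with a constant rule $d$.

*Proof.* Suppose first that $\omega(r)\ge12\sqrt r$. Choose $d,\mu,\nu_0$ feasible in (3), with cost difference at least $\omega(r)/2$. Put $\nu=(\mu+\nu_0)/2$. Then
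$$f\le2g,\qquad\mathsf h^2(f,g)\le r/2,\qquad c_d(\mu)-c_d(\nu)\ge\omega(r)/4 .$$
Hence $\chi^2(f\|g)\le(1+\sqrt2)^2\,\mathsf h^2(f,g)\le3r$. The weight $fg/(\psi f+(1-\psi)g)$ lies between $f$ and $g$, so
$$\big|\Gamma(\psi)-c_d(\mu)+c_d(\nu)\big|\le\|f-g\|_1\le\sqrt{2r}\le\omega(r)/8 .$$
Thus $\Gamma(\psi)\ge\omega(r)/8$.

Now suppose that $\omega(r)<12\sqrt r$. Take $d\equiv a^*$ and $s=\sqrt r/4$. Let $\mu$ and $\nu$ be the laws on $\{y^+,y^-\}$ that give $y^+$ masses $\frac12+s$ and $\frac12-s$. By data processing,
$$\chi^2(f\|g)\le\frac{4s^2}{1/4-s^2}\le3r .$$
Write $p^\pm=p(\cdot\mid y^\pm)$. Direct calculation gives $fg(\bar c_\mu-\bar c_\nu)=2s\gamma_0p^+p^-$. The denominator in $\Gamma$ is at most $\max(p^+,p^-)$, so
$$\Gamma(\psi)\ge2s\gamma_0\int\min(p^+,p^-)\ge\frac{\gamma_0}{24}\,\omega(r)\int\min(p^+,p^-).$$
The integral is positive by Assumption 4.1. The argument for $\omega^\circ$ is identical. ∎

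### C.2 The Instances

Choose $y^{\rm hi},y^{\rm lo}$ with different observation laws and with
$$\gamma=c(y^{\rm hi},a^*)-c(y^{\rm lo},a^*)>0 .$$
If $y^+$ and $y^-$ have different observation laws, they qualify. Otherwise $C>0$ supplies a third feature with a different observation law, and its cost differs from that of at least one of $y^\pm$.

Fix $0<\rho<C$ and put $\eta=1-\rho/C$. The three phases have lengths
$$n_3=\lfloor\eta T/4\rfloor,\qquad n_2=\lfloor\gamma n_3/2\rfloor,\qquad n_1=T-n_2-n_3\ge(1-\eta/2)T .$$
Since $(1-\eta/2)C>\rho$, we can fix $0<\varepsilon\le\gamma\eta/100$, $\zeta>0$ and a finitely supported law $\mu^*$ with mutual information $I$, such that
$$(1-\varepsilon)(1-\eta/2)I\ge\rho+3\zeta .$$
Let $K=\lceil e^{(1-\varepsilon)In_1}\rceil$, so that
$$e^{(\rho+3\zeta)T}\le K\le2e^{CT}. \tag{8}$$
Take $\mu,\nu,d$ from Lemma C.1 with $r=L/(3n_2)$. We have $r\le1$ when $\varepsilon_0$ is small.

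The system draws a hidden pair $(m,\theta)\in[K]\times\{0,1\}$ from a law $w$. Given a codebook $(Y_{j,t})_{j\le K,\,t\le n_1}$, it then evolves as follows. Actions do not affect the dynamics.

| Phase | Length | Feature $y_t$ | Action |
|---|---|---|---|
| 1 | $n_1$ | $Y_{m,t}$ | $a^*$ |
| 2 | $n_2$ | a fresh draw from $\mu$ if $\theta=1$, from $\nu$ otherwise | $d(z_t)$ |
| 3 | $n_3$ | $y^{\rm hi}$ if $\theta=1$, $y^{\rm lo}$ otherwise | $a^*$ |

This is a POMDP over $(p,c)$ with states $(t,m,\theta,y_t)$. Denote its value by $Q(w)$. Write $R^{(T)}=U+V$, where $U$ is the total belief cost of phase 1.

**Lemma C.2.** There is a codebook for which, when $m$ is uniform, both of the following hold except with negligible probability.

1. A decoder $\hat m(z_{1:n_1})$ returns $m$.
2. $U$ lies in a fixed interval of length $5\varepsilon T$.

*Proof.* Draw the entries of the codebook independently from $\mu^*$. Let $q=\mu^*p$ and $\iota_t=\ln(p(z_t\mid Y_{m,t})/q(z_t))$. The $\iota_t$ are independent and identically distributed with mean $I$. They are bounded above because $\mu^*$ has finite support, and $\mathbb Ee^{-\iota_t}\le1$. By the Chernoff and union bounds, except with negligible probability,
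$$\Big|\sum_{s\le t}\iota_s-tI\Big|\le\varepsilon In_1/2\qquad\text{for all }t\le n_1. \tag{9}$$

Decode to the unique codeword whose log-likelihood ratio against $q^{\otimes n_1}$ is at least $(1-\varepsilon/2)In_1$. The true codeword passes this test under (9). Any other codeword is independent of the observations, so by Markov's inequality it passes with probability at most $e^{-(1-\varepsilon/2)In_1}$. A union bound over the $K$ codewords proves the first claim on average over codebooks.

For the second claim, let $n'=\lfloor(1-2\varepsilon)n_1\rfloor$ and $0\le t\le n'$. Given the codebook, let $\lambda_t$ be the posterior of the message and $f_t$ the density of $z_{1:t}$. Then
$$\lambda_t(m)=K^{-1}\exp\Big(\sum_{s\le t}\iota_s\Big)\frac{q^{\otimes t}(z_{1:t})}{f_t(z_{1:t})}.$$
The last ratio has mean at most one, so it is at most $e^{\varepsilon In_1/4}$ except with negligible probability. Together with (9), this gives $\lambda_t(m)\le e^{-\varepsilon In_1/4}$. Consequently $\mathbb E\sum_j\lambda_t(j)^2=\mathbb E\lambda_t(m)$ is negligible.

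The predicted cost of step $t+1$ is $e_{t+1}=\sum_j\lambda_t(j)\,c(Y_{j,t+1},a^*)$. Column $t+1$ of the codebook is independent of $\lambda_t$. With $c^*=\int c(y,a^*)\,\mu^*(dy)$, it follows that
$$\mathbb E(e_{t+1}-c^*)^2\le\mathbb E\sum_j\lambda_t(j)^2 .$$
By Markov's inequality, $|\sum_{t\le n'}(e_t-c^*)|\le\varepsilon T/2$ except with negligible probability.

The differences $c(b_t,a^*)-e_t$ are martingale differences bounded by one. By Azuma's inequality, their sum over $t\le n'$ satisfies the same bound. The remaining steps contribute between $0$ and $3\varepsilon T$. Hence, except with negligible probability,
$$U\in[\,n'c^*-\varepsilon T,\ n'c^*+4\varepsilon T\,].$$
Finally, fix a codebook for which the sum of the two failure probabilities is at most its average. ∎

### C.3 Separation of the Values

Define two kinds of laws for $(m,\theta)$.

- Under $w^0$, the message is uniform and $\theta\sim\mathrm{Ber}(\alpha)$ is independent of it.
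- Under $w^S$, for $S\subseteq[K]$, the message is uniform and $\theta=\mathbf 1_S(m)$.

The joint law of $(m,z_{1:n_1},U)$ is the same in all these cases. Put
$$\bar v=n_2c_d(\mu)+n_3c(y^{\rm hi},a^*),\qquad Q^*=\mathbb EU+\bar v,\qquad G=\tfrac13\kappa_1n_2\,\omega(r).$$
Here $\bar v$ is the expected realized cost of phases 2 and 3, given $\theta=1$. For large $T$ we have $\gamma T_\rho/10\le n_2\le T_\rho/3$, so
$$G\ge\frac{\kappa_1\gamma}{30}\,T_\rho\,\omega(L/T_\rho). \tag{10}$$
By (5), $G\to\infty$.

**Lemma C.3.** $Q(w^0)\le Q^*-G+o(1)$.

*Proof.* Let $\psi_t=\mathbb P(\theta=1\mid H_t)$.

*Step 1: the tail is the event $\{\theta=1\}$.* In phase 3, $c(b_t,a^*)=c(y^{\rm lo},a^*)+\gamma\psi_t$. After $\varepsilon T/2$ steps of that phase, a test between the two observation laws recovers $\theta$ with negligible error probability. Also, $\mathbb E|\theta-\psi_t|=2\mathbb E[\psi_t(1-\psi_t)]$ is at most twice the error probability of any test based on $H_t$. By Markov's inequality, the belief cost of phase 3 is therefore within $\varepsilon T$ of $n_3(c(y^{\rm lo},a^*)+\gamma\theta)$, except with negligible probability.

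Phase 2 contributes a value in $[0,n_2]$. By Lemma C.2, except with negligible probability, $R^{(T)}-\gamma n_3\theta$ lies in a fixed interval of length
$$7\varepsilon T+n_2<\gamma n_3 .$$
Let $\tau=O(T)$ be its right endpoint. Outside the exceptional event, $(R^{(T)}-\tau)^+=\theta(R^{(T)}-\tau)$. Since $\mathbb E\theta=\alpha$ and $\theta$ is independent of $U$, formula (1) gives
$$Q(w^0)\le\frac{\mathbb E[\theta R^{(T)}]}\alpha+o(1)=Q^*-\frac1\alpha\sum_{t>n_1}\mathbb E\big[\theta\,(c(y_t,a_t)-c(b_t,a_t))\big]+o(1). \tag{11}$$

*Step 2: the belief misses part of the cost.* In phase 3, each summand in (11) equals $\gamma\,\mathbb E[\theta(1-\psi_t)]\ge0$. In phase 2, by (7) and Lemma C.1, it is at least
$$\kappa_1\omega(r)\,\mathbb E[\psi_{t-1}(1-\psi_{t-1})].$$

Let $\Lambda$ be the likelihood ratio of the phase-2 observations before time $t$. Then
$$1-\psi_{t-1}=\Big(1+\frac\alpha{1-\alpha}\Lambda\Big)^{-1},\qquad\mathbb E[\Lambda\mid\theta=1]\le(1+3r)^{n_2}\le\frac1\alpha .$$
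By Jensen's inequality and $\alpha\le1/2$,
$$\mathbb E[\psi_{t-1}(1-\psi_{t-1})]=\alpha\,\mathbb E[1-\psi_{t-1}\mid\theta=1]\ge\frac{\alpha}{1+1/(1-\alpha)}\ge\frac\alpha3 .$$
The sum in (11) is thus at least $\alpha G$. ∎

**Lemma C.4.** Let $S$ contain each message independently with probability $\alpha$. With probability $1-o(1)$, we have $Q(w^S)\ge Q^*-o(1)$.

*Proof.* Fix $S$. Using $(R-\tau)^+\ge\theta(R-\tau)$ and $\tau\in[0,T]$ in (1) gives
$$\alpha Q(w^S)\ge\mathbb E[\theta U]+\mathbb E[\theta V]-T\,|\mathbb E\theta-\alpha| . \tag{12}$$

As functions of the random set $S$, the quantities
$$\mathbb E\theta=\frac{|S|}K,\qquad\mathbb E[\theta U]=\frac1K\sum_{j\in S}\mathbb E[U\mid m=j]$$
have means $\alpha$ and $\alpha\mathbb EU$, and variances at most $1/K$ and $T^2/K$. By Chebyshev's inequality and (8), both deviate negligibly from their means with probability $1-o(1)$.

For $t>n_1$, the variable $\mathbf 1_S(\hat m)$ is determined by $H_t$. It is therefore orthogonal to $c(y_t,a_t)-c(b_t,a_t)$, and
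$$\big|\mathbb E[\theta\,(c(y_t,a_t)-c(b_t,a_t))]\big|\le\mathbb P(\hat m\ne m).$$
So $\mathbb E[\theta V]$ differs negligibly from $\bar v\,\mathbb E\theta$. Substitute these estimates into (12) and divide by $\alpha$. ∎

**Lemma C.5.** For all laws $w,w'$, we have $|Q(w)-Q(w')|\le3T\|w-w'\|_1/\alpha$.

*Proof.* Let $\delta=\|w-w'\|_1$. The two trajectory laws are within $\delta$ in $L^1$. Let $f_t,f_t'$ be the two densities of $z_{1:t}$. Let $u_t,u'_t\in[0,1]$ be the two belief costs, viewed as functions of $z_{1:t}$. Then
$$\|f_t-f'_t\|_1\le\delta,\qquad\|u_tf_t-u'_tf'_t\|_1\le\delta,$$
so $\int|u_t-u_t'|f_t\le2\delta$.

Replacing every $u_t$ with $u_t'$, while keeping the first trajectory law, changes the CVaR by at most $2T\delta/\alpha$. By (1), changing the trajectory law then adds at most $T\delta/\alpha$. ∎

### C.4 Hiding the Difference

Repeated messages would distinguish $w^0$ from $w^S$ after roughly $\sqrt K$ samples. We now perturb both laws slightly, so that they cannot be distinguished within the budget $N=\lfloor e^{\rho T}\rfloor$.

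**Step 1: matching moments.** On $\mathbb R_+^2$, let
$$\Pi_0=\delta_{(1-\alpha,\alpha)},\qquad\Pi_1=(1-\alpha)\delta_{(1,0)}+\alpha\delta_{(0,1)} .$$
These laws have the same moments of degree at most one. Put $\ell=\lceil C/\zeta\rceil$ and $B=e^{\zeta T}$.

Polynomial interpolation of total degree at most $\ell$ is uniquely solvable on the grid $\{(i,j)\in\mathbb Z_{\ge0}^2:i+j\le\ell\}$. Hence there is a signed measure $\sigma$ on the points $(Bi,Bj)$ whose moments of degree at most $\ell$ equal those of $\Pi_1-\Pi_0$.

In coordinates divided by $B$, the prescribed moments vanish in degrees zero and one. All the others have absolute value at most $B^{-2}$. Inverting a fixed linear system therefore gives $\|\sigma\|_1=O_\ell(B^{-2})$.

The positive and negative parts of $\sigma$ have the same mass $s$. The probability measures
$$\tilde\Pi_0=\frac{\Pi_0+\sigma^+}{1+s},\qquad\tilde\Pi_1=\frac{\Pi_1+\sigma^-}{1+s}$$
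have identical moments up to degree $\ell$. Both are supported on $\{(u,v):u+v\le\ell B\}$.

**Step 2: two distributions over POMDPs.** Under hypothesis $i\in\{0,1\}$, draw $(W_{j,0},W_{j,1})\sim\tilde\Pi_i$ independently for $j\in[K]$. Let $w=W/\|W\|_1$, defined arbitrarily if $W=0$.

Couple $W$ with an array $W^\circ$ drawn from $\Pi_i$, so that each row differs with probability at most $s$. Then
$$\mathbb E\|W-W^\circ\|_1/K\le s(\ell B+1)=O(1/B).$$
The law $W^\circ/K$ equals $w^0$ under hypothesis 0. Under hypothesis 1 it equals $w^S$, with $S$ distributed as in Lemma C.4. Moreover,
$$\|w-W^\circ/K\|_1\le2\|W-W^\circ\|_1/K .$$
By Markov's inequality, with probability $1-o(1)$, this distance is negligible and $\|W\|_1\ge K/2$.

Let $b_0$ be uniform on $\lceil KB^2\rceil$ additional initial states. Assign to each of them, independently, a pair $(m,\theta)$ drawn from $w$. The first transition moves deterministically to the first state of phase 1 with the assigned pair. This assignment is the only unknown part of the POMDP, and everything else may be revealed to the algorithm.

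The resulting value is $Q(\hat w)$, where $\hat w$ is the empirical law of the assigned pairs. By Cauchy–Schwarz, $\mathbb E\|\hat w-w\|_1\le\sqrt2/B$. Lemmas C.3–C.5 now show that, with probability $1-o(1)$,
$$Q(\hat w)\le Q^*-G+o(1)\ \text{ under hypothesis 0},\qquad Q(\hat w)\ge Q^*-o(1)\ \text{ under hypothesis 1}. \tag{13}$$

**Step 3: the hypotheses are indistinguishable.** Given $w$, a query at a new initial state reveals an independent draw from $w$. No other query gives new information. This remains true when a query returns the entire transition distribution. The algorithm can thus be simulated from $N$ independent draws from $w$.

Let $\lambda=4N/K$. Given $W$, take independent counts $N_{j,\theta}\sim\mathrm{Poisson}(\lambda W_{j,\theta})$. Listed in uniformly random order, these counts form a Poisson number of independent draws from $w$. When $\|W\|_1\ge K/2$, that number has mean at least $2N$, so it is at least $N$ with probability $1-o(1)$. It therefore suffices to show that the laws of the count array under the two hypotheses are at distance $o(1)$.

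The rows of the array are independent. A row equals $(k_0,k_1)$ with probability
$$\int e^{-\lambda(u+v)}\frac{(\lambda u)^{k_0}(\lambda v)^{k_1}}{k_0!\,k_1!}\,d\tilde\Pi_i(u,v).$$
Expand the exponential. Terms of total degree at most $\ell$ agree under the two hypotheses. Summed over $(k_0,k_1)$, the absolute values of the terms of degree $n$ equal $(2\lambda(u+v))^n/n!$.

By (8), $2\lambda\ell B\le8\ell e^{-2\zeta T}\le1$ for large $T$. The $L^1$ distance between the laws of the arrays is therefore at most
$$2K\sum_{n>\ell}\frac{(2\lambda\ell B)^n}{n!}\le4e^{CT}\big(8\ell e^{-2\zeta T}\big)^{\ell+1}=o(1).$$

### C.5 Completion of the Proofs

**Proof of the lower bound in Theorem 7.1.** Suppose an algorithm with $N$ queries has error at most $G/3$ with probability at least $2/3$ on every instance. By (13), comparing its output with $Q^*-G/2$ identifies either hypothesis with probability at least $2/3-o(1)$. This contradicts Step 3 for large $T$. By (10),
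$$\mathcal E(T,\alpha,e^{\rho T})\ge\frac G3\ge\frac{\kappa_1\gamma}{90}\,T_\rho\,\omega(L/T_\rho).$$
The constants $\kappa_1$ and $\gamma$ depend only on $(p,c)$. If Lemma C.1 is applied with $\omega^\circ$, then $d$ is constant and the policy is an open-loop plan. ∎

**Proof of Corollary 7.2.** For the first claim, take $\delta=1/3$ in Theorem 6.1. The sampling term is at most $\sqrt T$. By (5), both it and $\sqrt{TL}$ are $O(T\omega(L/T))$. The comparison with $\mathcal E$ follows from
$$T_\rho\,\omega(L/T_\rho)\ge(1-\rho/C)\,T\omega(L/T).$$

For the second claim, the upper bound follows from Theorem 5.1 and (5). By (2), $e^{CT/2}$ queries estimate $\mathrm{CVaR}_\alpha(R^{(0)})$ to within $o(1)$. The supremum is therefore at least $\mathcal E(T,\alpha,e^{CT/2})-o(1)$, and Theorem 7.1 applies.

The third claim follows from Theorem 7.1, because $L/T_\rho\to0$. ∎

## Appendix D. Calculations for the Examples

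**Observable sensors.** The functional $c_d$ integrates a $[0,1]$-valued function of $y$. Hence
$$|c_d(\mu)-c_d(\nu)|\le\tfrac12\|\mu-\nu\|_1\le\mathsf h(\mu p,\nu p)/\gamma_{\rm obs}.$$
The matching lower bound is (5).

**Ambiguous sensors.** In this case $0<\omega(0)\le\omega(r)\le1$ for all $r$.

**The distance cost.** We follow Cai and Low (2011). By Bernstein's theorem, the best uniform approximation of $|y|$ on $[-1,1]$ by a polynomial of degree $k$ has error $\Theta(1/k)$. By duality, there are laws $\mu,\nu$ whose moments $m_j$ agree for $j\le k$ and whose expected costs differ by $\Theta(1/k)$. With $\phi$ the standard normal density, the Hermite expansion gives
$$\mathsf h^4(\mu p,\nu p)\le\|\mu p-\nu p\|_1^2\le\int\frac{(\mu p-\nu p)^2}{\phi}=\sum_{j>k}\frac{(m_j(\mu)-m_j(\nu))^2}{j!}\le\frac8{(k+1)!}.$$
Taking the least $k$ for which the right side is at most $r^2$ proves the lower bound on $\omega(r)$.

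For the upper bound, the approximating polynomial has coefficients of size $e^{O(k)}$. Replace each $y^j$ with the Hermite polynomial $\mathrm{He}_j(z)$. This gives an unbiased estimate of the polynomial with second moment $k^{O(k)}$, uniformly in $y\in[-1,1]$. By Cauchy–Schwarz, its means under $\mu p$ and $\nu p$ differ by at most $k^{O(k)}\mathsf h(\mu p,\nu p)$. Thus
$$\omega(r)\le O(1/k)+k^{O(k)}\sqrt r .$$
Take $k$ to be a sufficiently small constant multiple of $\ln(1/r)/\ln\ln(1/r)$.

**Navigation.** Let $\mu,\nu$ be feasible for $\omega_M(r)$. Then $\mu-\nu=\vartheta*\mathcal N(0,\sigma_m^2I)$, where $\vartheta$ is a difference of probability measures, so $|\hat\vartheta|\le2$. Put $\sigma^2=\sigma_m^2+\sigma_o^2$.

The densities $\mu p$ and $\nu p$ are uniformly bounded, so $\|\mu p-\nu p\|_2^2=O(r)$. By Plancherel's theorem,
$$\int|\hat\vartheta(\xi)|^2e^{-\sigma^2|\xi|^2}d\xi=O(r).$$
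Hölder's inequality then gives
$$\int|\hat\vartheta|^2e^{-\sigma_m^2|\xi|^2}\le\Big(\int|\hat\vartheta|^2e^{-\sigma^2|\xi|^2}\Big)^{\beta}\Big(\int4e^{-(\sigma_m^2-\beta\sigma^2)|\xi|^2/(1-\beta)}\Big)^{1-\beta}=O(r^\beta).$$
Hence $\|\mu-\nu\|_2=O(r^{\beta/2})$. The cost is square integrable, so Cauchy–Schwarz gives $\omega_M(r)=O(r^{\beta/2})$. ∎
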